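# On the Robustness of Causally Ordered Feature Attributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric Shapley values (ASVs) explain a prediction by averaging over the feature orderings that agree with a causal graph. For $d$ features, the analysis of Lin, Covert and Lee gives every such method the same robustness factor $2\sqrt d$ under input and model perturbations. We determine how far this factor can be improved. Over graphs of depth at most $D$, the worst-case factor of the standard, uniformly weighted ASV is $\Theta(\log d)$ for $D=2$ and $\Theta((Dd)^{1/4})$ for $3\le D\le d$. Thus a forest of depth three can make the factor polynomial in $d$, whereas for the ordinary Shapley value it is constant. The uniform weights are responsible: on every graph of depth $D$, the best weighting has factor $\Theta(\sqrt D)$. The results cover baseline, marginal and conditional feature removal.

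## 1 Introduction

Removal-based attributions score a feature by how the prediction changes when it is withheld [2]. These scores should not move much when the input or the model changes slightly. Lin, Covert and Lee [1] bound the movement by the size of the perturbation times a factor that depends on how predictions are summarized. For every summary that averages marginal contributions, their argument gives $2\sqrt d$. They name the conservativeness of their bounds as the main limitation of their work.

Asymmetric Shapley values [3] show how much is left undecided. With an empty causal graph they are ordinary Shapley values, whose factor is now known to be at most $\pi$ [5]. When the graph is a path they use a single ordering. Lin et al. identify this as the random-order value with the largest spectral norm [1, Lemma 10], and it attains $2\sqrt d$. Most causal graphs lie between these extremes, which leads to our question: *how much robustness is lost by respecting a causal graph, and how much of that loss is avoidable?*

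**Related work.** Khan et al. [6] gave input perturbation bounds with the same $\sqrt d$ dependence as [1]. Spectral norms of game-theoretic values are studied in [1, 7, 8], but converting them to guarantees under uniformly small perturbations can cost a factor exponential in $d$. The closest result is the dimension-free Shapley bound of Karakulev and Singh [5, eq. (13)]. Its proof uses independent arrival times for the features, which precedence constraints rule out.

The uniformly weighted ASV goes back to Faigle and Kern [4]. Recent work studies its computation [9], and a weighted variant's empirical sensitivity to errors in the graph [10]. We know of no earlier bound that improves on $2\sqrt d$ for general shallow graphs. Our proofs borrow Fishburn's correlation inequality [11], Sidorenko's flow argument [15] (see also [14]), and Owen's representation by arrival times [17].

**Contribution.** (1) We prove that the uniform ASV has factor $O((Dd)^{1/4})$ on every graph of depth $D$, and $O(\log d)$ at depth two. (2) We construct graphs that match both bounds. (3) We show that on each graph a simple layered weighting has factor $\Theta(\sqrt D)$, and that no weighting consistent with the graph does better by more than a constant.

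## 2 Background

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$ and $\bar S=[d]\setminus S$, and use $S+i$ and $S-i$ for adding and deleting an element. Let $H_n=\sum_{r=1}^n1/r$ and $y_+=\max\{y,0\}$.

Let $G$ be a directed acyclic graph (DAG) on $[d]$, and write $i\prec j$ if $i$ is an ancestor of $j$. The *depth* of $G$ is the number of vertices on a longest directed path. A *source* has no ancestors and a *sink* has no descendants. A set is *ancestral* if it contains all ancestors of its members. For any $S\subseteq[d]$, let $e(S)$ count the orderings of $S$ consistent with $\prec$, with $e(\emptyset)=1$. The orderings counted by $e([d])$ are called *topological*.

### 2.2 Asymmetric Shapley values

As in [1], the prediction with features $S$ is $f(x_S)=\mathbb E f(x_S,\mathbf x_{\bar S})$. The held-out values $\mathbf x_{\bar S}$ come from a **baseline**, from their **marginal** distribution, or from their **conditional** distribution given $x_S$. Attributions have the form $\phi(f,x)=Av$, where $v_S=f(x_S)$ and $A\in\mathbb R^{d\times 2^d}$.

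A random ordering $\sigma$ defines such an operator by
$$(Av)_i=\mathbb E\big[v_{\mathrm{Pre}(i)+i}-v_{\mathrm{Pre}(i)}\big],$$
where $\mathrm{Pre}(i)$ is the set of features before $i$ in $\sigma$. We call $A$ *compatible* with $G$ if $\sigma$ is always topological. We study two choices.

- (Uniform ASV) The operator $A_G$ draws $\sigma$ uniformly from the topological orderings. This is the causal weighting proposed in [3].
- (Layered ASV) Put $i$ in layer $k$ if the longest path ending at $i$ has $k$ vertices. The operator $A_G^{\rm lay}$ lists the layers in increasing order and shuffles each one uniformly. This is a weighted Shapley value in the sense of Kalai and Samet [18].

If $G^*$ is $G$ with all edges reversed, reversing $\sigma$ gives
$$(A_{G^*})_{iS}=-(A_G)_{i\bar S}.\tag{1}$$

### 2.3 Problem formulation

Fix a removal technique and a data distribution with support $\mathcal X$. Let $h_{\rm input}(A)$ and $h_{\rm model}(A)$ be the smallest constants such that
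$$\|\phi(f,x)-\phi(f,x')\|_2\le g\cdot h_{\rm input}(A)\,\|x-x'\|_2,$$
$$\|\phi(f,x)-\phi(f',x)\|_2\le h_{\rm model}(A)\,\|f-f'\|$$
for all bounded Lipschitz models and all $x,x'\in\mathcal X$.

Here $f$ is $L$-Lipschitz with $|f|\le B$. For baseline and marginal removal, $g=L$ and $\|f-f'\|$ is the supremum norm on $\mathbb R^d$. For conditional removal, $g=L+2BM$ with $M$ defined below, and the supremum is over $\mathcal X$. These are the inequalities of [1, Theorems 1 and 2], and our goal is to find their best constants.

## 3 Preliminary results

We first reduce the problem to a matrix norm, and then develop tools for bounding that norm. Proofs are in the Appendix. Our first assumption comes from [1], and the second is needed only for lower bounds.

**Assumption 1.** For input perturbations with conditional removal, each map $x_S\mapsto p(\mathbf x_{\bar S}\mid x_S)$ is $M$-Lipschitz in total variation distance.

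**Assumption 2.** There is an interior point $x$ of $\mathcal X$ at which, for all $S$ and $i\notin S$, the imputed value of feature $i$ differs from $x_i$ almost surely.

Both hold for nondegenerate Gaussian data under all three removal techniques (see [1, Example 1]). Our lower bounds therefore apply even when $G$ is the true graph of a linear Gaussian causal model.

### 3.1 Reduction to an operator norm

Define
$$\|A\|_{\infty\to2}=\max_{\|v\|_\infty\le1}\|Av\|_2=\max_{\|u\|_2\le1}\|A^\top u\|_1 .$$
For a feature $z$, let $\Pi_z$ be the projection that sets $v_S$ to zero whenever $z\notin S$.

**Lemma 1.** *Both factors are at most $\|A\|_{\infty\to2}$. Under Assumption 2, we have $h_{\rm model}(A)=\|A\|_{\infty\to2}$, and $h_{\rm input}(A)\ge\|A\Pi_z\|_{\infty\to2}$ for every $z$.*

### 3.2 Cancellation between features

From now on, $\sigma$ is a uniform topological ordering unless stated otherwise. An ancestral set $S$ is a prefix of $\sigma$ with probability $P(S)=e(S)e(\bar S)/e([d])$. Call $(S,i)$ a *step* if $i\notin S$ and both $S$ and $S+i$ are ancestral. For each step, define
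$$c(S,i)=\frac{e(S)\,e(\bar S-i)}{e([d])},\qquad \alpha(S,i)=\frac{e(S)}{e(S+i)},\qquad \beta(S,i)=\frac{e(\bar S-i)}{e(\bar S)}.$$
Then $c(S,i)=\mathbb P(\mathrm{Pre}(i)=S)$. The ratio $\alpha=c/P(S+i)$ is the probability that $i$ came last, given the prefix $S+i$. The ratio $\beta=c/P(S)$ is the probability that $i$ comes next, given the prefix $S$.

The following is a known consequence of Fishburn's inequality (compare [13, Lemma 8.2]).

**Lemma 2.** *If $(S,i)$ and $(S,j)$ are steps with $i\ne j$, then $\alpha(S+j,i)\le\alpha(S,i)$ and $\beta(S+j,i)\ge\beta(S,i)$.*

A step with large $\alpha$ or $\beta$ is predictable from the observed set, so a perturbation can target its feature. To separate such steps from the rest, we give the steps weights $\chi$ and define
$$(A[\chi]v)_i=\sum_S c(S,i)\,\chi(S,i)\,(v_{S+i}-v_S).$$
All such sums run over steps, and $A[1]=A_G$. For a threshold $\theta>0$, we use
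$$\chi_\theta=\min\{1,\ \theta/\alpha,\ \theta/\beta\}.$$
The next lemma says that the rows of $A_G$ behave almost like orthogonal vectors, and that this truncation preserves the property.

**Lemma 3.** *Suppose that either (a) $\chi=\chi_\theta$ and $\omega_k=1$, or (b) $\chi=1$ and $\omega_k=k+1$. Then for every $u\in\mathbb R^d$,*
$$\|A[\chi]^\top u\|_1^2\le2\Big(\sum_{k=0}^d\frac1{\omega_k}\Big)\sum_i\gamma_iu_i^2,$$
*where*
$$\gamma_i=\sum_Sc(S,i)\,\chi(S,i)^2\big(\omega_{|S|+1}\,\alpha(S,i)+\omega_{|S|}\,\beta(S,i)\big).$$

### 3.3 The role of depth

In a shallow graph, the truncation discards little weight.

**Lemma 4.** *If $G$ has depth at most $D$, then $\sum_{i}\sum_Sc(S,i)\big(1-\chi_\theta(S,i)\big)\le D/\theta$.*

Sources and sinks satisfy a stronger bound at any depth.

**Lemma 5.** *If $u$ is supported on the sources of $G$, or on its sinks, then $\|A_G^\top u\|_1\le\sqrt2\,(\ln d+3)\,\|u\|_2$.*

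### 3.4 Graphs with independent blocks

For lower bounds, suppose that $G$ consists of blocks $C_1,\dots,C_k$ of $n$ features each, with no edges between blocks. Fix a unit vector $w\in\mathbb R^d$ and $t\in[0,1]$. Independently for each block, draw $N_a\sim\mathrm{Bin}(n,t)$, and let $S_a$ be the first $N_a$ features in an independent uniform topological ordering of $C_a$. Define
$$Y_a(t)=(n-N_a)^2\sum_iw_i^2\,\beta_a(S_a,i)^2,$$
where the steps $(S_a,i)$ and the probabilities $\beta_a$ are computed within $C_a$.

**Lemma 6.** *For such a graph,*
$$\|A_G\|_{\infty\to2}\ge\frac1{\sqrt2}\int_0^1\mathbb E\sqrt{\textstyle\sum_aY_a(t)}\,dt.$$

## 4 Causally ordered attributions: main results

Both theorems are stated under Assumptions 1 and 2. The first determines the worst-case robustness of the uniform ASV at every depth.

**Theorem 1.** *Let $d\ge2$. The maximum of $h_{\rm model}(A_G)$ over DAGs with $d$ features and depth at most $D$ lies between the following bounds.*

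| Depth | Lower bound | Upper bound |
|---|---|---|
| $D=1$ | $2$ | $\pi$ (from [5]) |
| $D=2$ | $c_0\ln d$ | $2\ln d+6$ |
| $3\le D\le d$ | $\frac1{12}(Dd)^{1/4}$ | $4\,(D(d+1))^{1/4}$ |

*Here $c_0>0$ is an absolute constant. The maximum of $h_{\rm input}(A_G)$ satisfies the same upper bounds and half the lower bounds. For $D\ge3$, the lower bounds hold already for DAGs whose underlying undirected graph is a forest.*

The order $\sqrt d$ in [1] is therefore attainable only when the depth is proportional to $d$. On the other hand, a single level of mediating features already rules out any bound below order $d^{1/4}$.

Our second result identifies the unavoidable part of this loss, for each individual graph.

**Theorem 2.** *Let $G$ have depth $D$. Every compatible operator $A$ satisfies*
$$h_{\rm model}(A)\ge2\sqrt D,\qquad h_{\rm input}(A)\ge\sqrt{4D-3}.$$
*For the layered ASV, both factors are at most $\pi\sqrt D$.*

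Under model perturbations, the layered ASV is thus within $\pi/2$ of optimal on every graph. The uniform ASV can be worse than optimal by a factor of order $(d/D)^{1/4}$ when $D\ge3$, and never by more.

## 5 Summary of constructions

The first two examples give the lower bounds in Theorem 1. In both, we add isolated features to reach exactly $d$.

**Example 1 (hourglasses).** Let $3\le D\le d$, and set $\ell=D-2$, $k=\lfloor\sqrt{d/\ell}\rfloor$ and $n=k\ell$. Block $a\in[k]$ contains a directed path of $\ell$ features. Give the first path feature $(a-1)\ell$ new parents, and the last $(k-a)\ell$ new children. Then
$$\|A_G\|_{\infty\to2}\ge\sqrt n/6\ge(Dd)^{1/4}/12 .$$

For intuition, take $D=3$. There are about $\sqrt d$ blocks, and the central feature of block $a$ always has rank $a$ within its block. At a typical point in the ordering, the expected number of blocks whose central feature is next in line is about one. The central features therefore draw on largely different predictions, and one perturbation can move many of their attributions at once.

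**Example 2 (bipartite blocks).** Let $n=\lfloor\sqrt d\rfloor$. Block $a\in[n]$ has $a$ sources, each of which is a parent of the block's other $n-a$ features. Then $\|A_G\|_{\infty\to2}\ge c_0\ln d$.

The layered ASV gives some features priority over causally unrelated ones. The last example shows that eliminating all such priority can cost the full factor of [1].

**Example 3 (unbiased orderings).** Let $G$ consist of $d/2$ disjoint edges. If $A$ is compatible and every unrelated pair appears in each order with probability $1/2$, then $\|A\|_{\infty\to2}=2\sqrt d$.

## 6 Discussion

The factor $2\sqrt d$ comes from bounding each attribution separately. The true factor depends on whether one perturbation can move many attributions together. A causal graph forces this to be possible along its longest path, and uniform weighting can make it possible for many other features as well. By Lemma 5, any polynomial loss falls on features that have both ancestors and descendants. When the priorities it imposes are acceptable, the layered ASV removes the excess and is easy to sample.

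Our analysis has limitations. The constants in Theorem 1 are not optimized, and its upper bound for $D\ge3$ improves on $2\sqrt d$ only when $D$ is below about $d/16$. The theorem is tight over graphs of a given depth, and we do not characterize the uniform ASV's factor on each individual graph. Finally, the results concern exact attributions under worst-case perturbations, and trained models may behave better.

## A Proofs: reduction to an operator norm

**Proof of Lemma 1.** By [1, Lemmas 1, 3, 5 and 6], every $S$ satisfies
$$|f(x_S)-f(x'_S)|\le g\|x-x'\|_2,\qquad |f(x_S)-f'(x_S)|\le\|f-f'\|.$$
This gives both upper bounds.

For the lower bounds, take $x$ from Assumption 2 and any $v$ with $\|v\|_\infty\le1$. For $\eta>0$, put $\tau_i(y)=(1-|y_i-x_i|/\eta)_+$ and
$$F_\eta(y)=\sum_{T\subseteq[d]}v_T\prod_{i\in T}\tau_i(y)\prod_{i\notin T}(1-\tau_i(y)).$$
This model is Lipschitz and satisfies $|F_\eta|\le1$. Observed features have $\tau_i=1$, while imputed features have $\tau_i\to0$ almost surely as $\eta\to0$. By dominated convergence, $v^\eta_S:=F_\eta(x_S)\to v_S$. Comparing $F_\eta$ with the zero model gives $h_{\rm model}(A)\ge\|Av\|_2$.

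Next, let $f(y)=(\varepsilon-|y_z-x_z|)_+F_\eta(y)$, and obtain $x'$ by adding $\varepsilon$ to $x_z$. For small $\varepsilon>0$ we have $x'\in\mathcal X$. If $z\in S$, then $f(x_S)=\varepsilon v_S^\eta$ and $f(x'_S)=0$. If $z\notin S$, then $x_S=x'_S$ and the predictions agree. Hence
$$\phi(f,x)-\phi(f,x')=\varepsilon A\Pi_zv^\eta .$$
We may take $B=\varepsilon$ and $L=1+\varepsilon\,\mathrm{Lip}(F_\eta)$, so $g\to1$ as $\varepsilon\to0$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $h_{\rm input}(A)\ge\|A\Pi_zv\|_2$. ∎

## B Proofs: cancellation and depth

**Proof of Lemma 2.** Fishburn's inequality [11] implies the following statement, which is contained in [12, Theorem 1.1] and is immediate for two elements. If $i\ne j$ are minimal elements of a finite poset $Q$, then
$$e(Q-i)\,e(Q-j)\le e(Q)\,e(Q-i-j).$$
By reversal, the same holds for two maximal elements. Apply this to the minimal elements $i,j$ of $\bar S$ for the claim about $\beta$, and to the maximal elements $i,j$ of $S+i+j$ for the claim about $\alpha$. ∎

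**Proof of Lemma 3.** Each step $(S,i)$ puts $c(S,i)\chi(S,i)$ in entry $(i,S+i)$ of $A[\chi]$, and its negative in entry $(i,S)$. All other entries vanish. Define the positive semidefinite matrix
$$\Gamma_{ij}=\sum_{U\text{ ancestral}}\omega_{|U|}\,J_{ij}(U),\qquad J_{ij}(U)=\frac{A[\chi]_{iU}\,A[\chi]_{jU}}{P(U)}.$$
Its diagonal entries are $\Gamma_{ii}=\gamma_i$. Since $\sum_{|U|=k}P(U)=1$ for each $k$, Cauchy–Schwarz gives
$$\|A[\chi]^\top u\|_1^2\le\Big(\sum_{k=0}^d\frac1{\omega_k}\Big)\,u^\top\Gamma u.$$
It suffices to show that $\Gamma_{ij}\le0$ for $i\ne j$. Indeed, writing $|u|$ for the entrywise absolute value, we then have
$$u^\top\Gamma u\le u^\top\Gamma u+|u|^\top\Gamma|u|\le2\sum_i\gamma_iu_i^2.$$

Fix $i\ne j$, write $J=J_{ij}$, and group the terms by $S=U\setminus\{i,j\}$. The terms with $U=S+i$ or $U=S+j$ are nonpositive. The terms with $U=S$ or $U=S+i+j$ can be nonzero only if both $S+i$ and $S+j$ are ancestral. In that case all four sets are ancestral, because ancestral sets are closed under union and intersection. We need only treat these groups.

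The definitions give
$$\kappa:=\frac{e(S)\,e(\bar S-i-j)}{e([d])}=\alpha(S,i)\,c(S+i,j)=\beta(S+j,i)\,c(S,j).$$
The four terms are therefore
$$\begin{aligned}
J(S+i)&=-\kappa\,\chi(S,i)\,\chi(S+i,j),\\
J(S+i+j)&=\kappa\,\frac{\alpha(S+j,i)}{\alpha(S,i)}\,\chi(S+j,i)\,\chi(S+i,j),\\
J(S+j)&=-\kappa\,\chi(S+j,i)\,\chi(S,j),\\
J(S)&=\kappa\,\frac{\beta(S,i)}{\beta(S+j,i)}\,\chi(S,i)\,\chi(S,j).
\end{aligned}$$

In case (a), the product $\alpha\chi_\theta=\min\{\alpha,\theta,\theta\alpha/\beta\}$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$. Lemma 2 gives $(\alpha\chi_\theta)(S+j,i)\le(\alpha\chi_\theta)(S,i)$, so $J(S+i+j)+J(S+i)\le0$. Likewise, $\beta\chi_\theta=\min\{\beta,\theta\beta/\alpha,\theta\}$ satisfies $(\beta\chi_\theta)(S,i)\le(\beta\chi_\theta)(S+j,i)$, so $J(S)+J(S+j)\le0$.

In case (b), both displayed ratios are at most one by Lemma 2. With $s=|S|$, the group contributes at most $\kappa(\omega_s+\omega_{s+2}-2\omega_{s+1})=0$. ∎

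**Proof of Lemma 4.** Append an artificial last element $\infty$ to $\sigma$, and regard it as a descendant of every feature. Let $W_i\ge1$ be the position of the first descendant of $i$ minus the position of $i$.

Given $\mathrm{Pre}(i)=S$, the features after $i$ form a uniform consistent ordering of $\bar S-i$. There are exactly $W_i$ ways to insert $i$ into that ordering consistently with $\prec$. Hence
$$\mathbb E[W_i\mid\mathrm{Pre}(i)=S]=\frac{e(\bar S)}{e(\bar S-i)}=\frac1{\beta(S,i)}.\tag{2}$$

Put $\lambda_i=e([d]-i)/e([d])$. The ordering $\sigma$ is determined by $W_i$ and the relative order of the other features, so $\mathbb P(W_i=r)\le\lambda_i$ for every $r$. Equality holds for $r=1$, because inserting $i$ just before its first descendant is always consistent with $\prec$. By (2) and Jensen's inequality,
$$\sum_Sc(S,i)\Big(1-\frac\theta{\beta(S,i)}\Big)_+\le\mathbb E(1-\theta W_i)_+\le\lambda_i\sum_{r\ge1}(1-\theta r)_+\le\frac{\lambda_i}{2\theta}.$$
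Reversing the graph exchanges $\alpha$ with $\beta$ and preserves $\lambda_i$, so the same bound holds with $\alpha$. Since $1-\chi_\theta\le(1-\theta/\alpha)_++(1-\theta/\beta)_+$, it remains to show that $\sum_i\lambda_i\le D$.

For this we use the flow argument of [15]. Prepend an artificial ancestor $0$ of all features. For each pair $i\prec j$, send from $i$ to $j$ a flow equal to the probability that $j$ immediately follows $i$. The outflow at a feature $i$ is $\mathbb P(W_i=1)=\lambda_i$, and by reversal its inflow is also $\lambda_i$. The outflow at $0$ is one.

This unit flow on an acyclic graph is a mixture of paths from $0$ to $\infty$. Feature $i$ lies on the random path with probability $\lambda_i$, and each path contains at most $D$ features. Thus $\sum_i\lambda_i\le D$. ∎

**Proof of Lemma 5.** By (1), it suffices to treat sources. We apply Lemma 3(b). Let $i$ be a source and let $X_i$ be its position in $\sigma$. In any step $(S,i)$, feature $i$ is unrelated to every member of $S$, so $\alpha(S,i)=1/(|S|+1)$. By (2) and Jensen's inequality, $\beta(S,i)\le\mathbb E[1/W_i\mid\mathrm{Pre}(i)=S]$. Therefore
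$$\gamma_i\le2+\mathbb E[X_i/W_i].$$
Condition on the relative order of the other features. The admissible positions of $i$ are $1,\dots,m$ for some $m\le d$. They are equally likely, and $W_i=m+1-X_i$. The conditional expectation of $X_i/W_i$ is thus
$$\frac1m\sum_{r=1}^m\frac{m+1-r}r\le H_d .$$
Both $\gamma_i$ and $\sum_k1/\omega_k=H_{d+1}$ are at most $\ln d+3$, and the claim follows. ∎

## C Proofs: constructions

**Proof of Lemma 6.** For independent uniform signs $\epsilon_i$, Khintchine's inequality [16] states that $\mathbb E|\sum_i\epsilon_iy_i|\ge\|y\|_2/\sqrt2$. Average $\|A_G^\top u\|_1$ over $u_i=\epsilon_iw_i$, apply this inequality to each column $S$, and keep only the terms with $i\notin S$. This gives
$$\|A_G\|_{\infty\to2}\ge\frac1{\sqrt2}\sum_{S\text{ ancestral}}P(S)\sqrt{\sum_iw_i^2\,\beta(S,i)^2}.\tag{3}$$

We can generate $\sigma$ as follows. Independently for each block, draw a uniform topological ordering and $n$ independent uniform times in $[0,1]$. Assign these times in increasing order along the block's ordering, and then sort all features by time. The interleaving of the blocks is uniform, so $\sigma$ is uniform. It is also independent of the sorted list of all $d$ times.

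Let $S(t)$ be the set of features with time at most $t$. Its intersections with the blocks are distributed as the independent sets $S_a$. Since $\int_0^1\mathbb P(\mathrm{Bin}(d,t)=s)\,dt=1/(d+1)$ for $0\le s\le d$, we have
$$P(S)=(d+1)\int_0^1\mathbb P(S(t)=S)\,dt.$$
Counting interleavings also gives, for $i\in C_a$,
$$\beta(S,i)=\frac{|C_a\setminus S|}{|\bar S|}\,\beta_a(S\cap C_a,i).$$
Substitute both identities into (3) and use $|\bar S|\le d+1$. ∎

The examples use two further facts. First, adding isolated features cannot decrease $\|A_G\|_{\infty\to2}$. The induced ordering of the original features remains uniform, and we may choose $v$ to ignore the new ones.

Second, let $Z_a\in[0,K]$ be independent, with $K>0$, $Z=\sum_aZ_a$ and $\mu=\mathbb EZ$. Independence and Jensen's inequality give
$$\mathbb E\sqrt Z\ge\sum_a\mathbb E\frac{Z_a}{\sqrt{K+Z-Z_a}}\ge\frac{\mu}{\sqrt{K+\mu}}.\tag{4}$$
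The right side is increasing in $\mu$. Below, $N$ denotes a $\mathrm{Bin}(n,t)$ variable.

**Proof for Example 1.** The blocks use $kn=k^2\ell\le d$ features and have depth at most $D$. There are $n$ path features in total. Let $w_i=n^{-1/2}$ on these features and $w_i=0$ elsewhere.

The path in block $a$ always occupies ranks $(a-1)\ell+1,\dots,a\ell$ within its block. Consequently,
$$Y_a(t)=\frac{(n-N_a)^2}{n}\,\mathbb I\{(a-1)\ell\le N_a<a\ell\}\le n.$$
These ranges partition $\{0,\dots,n-1\}$, so
$$\mu=\sum_a\mathbb EY_a(t)=\frac{\mathbb E(n-N)^2}n\in\big[n(1-t)^2,\ n\big].$$
Lemma 6 and (4) with $K=n$ give
$$\|A_G\|_{\infty\to2}\ge\frac1{\sqrt2}\int_0^1\frac{n(1-t)^2}{\sqrt{2n}}\,dt=\frac{\sqrt n}6.$$
Finally, $n\ge\frac12\sqrt{d\ell}\ge\frac12\sqrt{Dd/3}\ge\frac14\sqrt{Dd}$. ∎

**Proof for Example 2.** First suppose that $n\ge256$. Let $w_i^2=1/(a^2H_n)$ on the $a$ sources of block $a$, and $w_i=0$ elsewhere, so that $\|w\|_2=1$. If $N_a<a$, each of the $a-N_a$ remaining sources is equally likely to come next within the block. Hence
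$$Y_a(t)=\frac{(n-N_a)^2}{a^2H_n\,(a-N_a)}\quad\text{if }N_a<a,$$
and $Y_a(t)=0$ otherwise.

Fix $t\in[n^{-1/2},1/4]$, put $m=nt\ge16$, and define $Z_a=Y_a(t)\,\mathbb I\{|N_a-m|\le m/2\}$. A nonzero $Z_a$ requires $a>m/2$, so $Z_a\le4/(t^2H_n)\le1/t^2$. Substituting $r=a-N$, we have
$$\mu=\sum_a\mathbb EZ_a=\mathbb E\Big[\mathbb I\{|N-m|\le m/2\}\,\frac{(n-N)^2}{H_n}\sum_{r=1}^{n-N}\frac1{r(N+r)^2}\Big].$$
By Chebyshev's inequality, the indicated event has probability at least $1/2$. On this event, $n-N\ge n/2$, and $N+r\le2m\le n$ for all $r\le m/2$. Keeping only those $r$ gives
$$\mu\ge\frac12\cdot\frac{n^2}{4H_n}\cdot\frac{\ln(m/2)}{4m^2}\ge\frac1{128\,t^2},$$
where we used $\ln(m/2)\ge\frac12\ln n-\ln2\ge H_n/4$.

By (4), $\mathbb E\sqrt{\sum_aY_a(t)}\ge1/(129\,t)$. Lemma 6 now yields
$$\|A_G\|_{\infty\to2}\ge\frac{\frac12\ln n-\ln4}{129\sqrt2}\ge\frac{\ln n}{730}\ge\frac{\ln d}{2200},$$
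because $d\le n^3$. If $n<256$, the final bound still holds, since every row of $A_G$ has $\ell_1$ norm $2$ and hence $\|A_G\|_{\infty\to2}\ge2$. We may therefore take $c_0=1/2200$. ∎

**Proof for Example 3.** Consider an edge $i\to j$ and any other feature $z$. Under the ordering that defines $A$, the probability that $z$ falls between $i$ and $j$ is
$$\mathbb P(z\text{ before }j)-\mathbb P(z\text{ before }i)=0.$$
The endpoints of every edge are therefore adjacent, so sources take the odd positions and sinks take the even ones. For $v_S=(-1)^{|S|}$, every attribution is $\pm2$. This attains the general upper bound $2\sqrt d$. ∎

## D Proofs: main results

Both proofs use the bound of Karakulev and Singh [5] for the ordinary Shapley operator:
$$\|A_{\rm Sh}\|_{\infty\to2}\le\pi.\tag{5}$$
We recall their argument. Let $S(t)$ contain each feature independently with probability $t$. Owen's formula gives
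$$u^\top A_{\rm Sh}v=\int_0^1\frac{\mathbb E\big[v_{S(t)}\sum_iu_i(\mathbb I\{i\in S(t)\}-t)\big]}{t(1-t)}\,dt.$$
For $\|u\|_2\le1$ and $\|v\|_\infty\le1$, Cauchy–Schwarz bounds this by $\int_0^1(t(1-t))^{-1/2}\,dt=\pi$.

**Proof of Theorem 1.** By Lemma 1, the upper bounds reduce to bounds on $\|A_G\|_{\infty\to2}$. The case $D=1$ is (5).

For $D=2$, every feature is a source or a sink. Split a unit vector as $u=u'+u''$, with disjoint supports contained in the sources and in the sinks. Since $\|u'\|_2+\|u''\|_2\le\sqrt2$, Lemma 5 gives $\|A_G^\top u\|_1\le2\ln d+6$.

For general $D$, write $A_G=A[\chi_\theta]+A[1-\chi_\theta]$. In Lemma 3(a) we have $\gamma_i\le2\theta$, because $\chi_\theta^2\alpha\le\theta$, $\chi_\theta^2\beta\le\theta$ and $\sum_Sc(S,i)=1$. Thus
$$\|A[\chi_\theta]\|_{\infty\to2}\le2\sqrt{(d+1)\theta}.$$
Row $i$ of $A[1-\chi_\theta]$ has $\ell_1$ norm $2r_i$, where $r_i=\sum_Sc(S,i)(1-\chi_\theta(S,i))\in[0,1]$. By Lemma 4,
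$$\|A[1-\chi_\theta]\|_{\infty\to2}\le2\sqrt{\textstyle\sum_ir_i^2}\le2\sqrt{\textstyle\sum_ir_i}\le2\sqrt{D/\theta}.$$
Choosing $\theta=\sqrt{D/(d+1)}$ gives $\|A_G\|_{\infty\to2}\le4(D(d+1))^{1/4}$.

The lower bounds for $h_{\rm model}$ follow from Lemma 1, using a single row for $D=1$, Example 2 for $D=2$, and Example 1 for $D\ge3$. For input perturbations, fix any feature $z$. The triangle inequality, (1) and Lemma 1 give
$$\begin{aligned}\|A_G\|_{\infty\to2}&\le\|A_G\Pi_z\|_{\infty\to2}+\|A_G(I-\Pi_z)\|_{\infty\to2}\\&=\|A_G\Pi_z\|_{\infty\to2}+\|A_{G^*}\Pi_z\|_{\infty\to2}\\&\le h_{\rm input}(A_G)+h_{\rm input}(A_{G^*}).\end{aligned}$$
The graphs $G$ and $G^*$ have the same depth and the same underlying undirected graph, and one of them attains at least half the lower bound. ∎

**Proof of Theorem 2.** Let $C$ be the set of features on a longest path, and put $v_S=(-1)^{|S\cap C|}$. In every topological ordering, the $k$th feature of the path has marginal contribution $2(-1)^k$, and all features outside $C$ contribute zero. Hence $\|Av\|_2=2\sqrt D$ for every compatible $A$.

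If $z$ is the first feature of the path, replacing $v$ by $\Pi_zv$ changes only the contribution of $z$, from $-2$ to $-1$. Thus $\|A\Pi_zv\|_2=\sqrt{4D-3}$, and Lemma 1 gives both lower bounds.

For the upper bound, let $V_1,\dots,V_D$ be the layers. Every edge leads to a strictly later layer, so $A_G^{\rm lay}$ is compatible. Its attributions on $V_k$ are the ordinary Shapley values of the game
$$T\mapsto v_{V_1\cup\dots\cup V_{k-1}\cup T},\qquad T\subseteq V_k.$$
By (5), each layer contributes at most $\pi^2\|v\|_\infty^2$ to $\|A_G^{\rm lay}v\|_2^2$. Summing over the $D$ layers and applying Lemma 1 completes the proof. ∎
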